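# The Noise Tolerance of Low Rank Matrix Testers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Li, Wang and Woodruff (KDD 2014) showed that $O(d^2/\epsilon)$ queries decide whether an $n\times n$ matrix has rank at most $d$ or is $\epsilon$-far from that. Their motivating application, robust PCA, calls for a tester that also accepts a low rank matrix with some corrupted entries. We determine, up to logarithmic factors, how much corruption can be tolerated at this query cost.

The task is to distinguish distance at most $\epsilon/\alpha$ from distance at least $\epsilon$. Our lower bounds apply to adaptive algorithms with two-sided error, for large $d$, for $\epsilon$ below an absolute constant, and for $n\ge \mathrm{poly}(d)/\epsilon$. We show:

- Over $\mathbb R$, every gap $2\le\alpha\le cd$, where $c>0$ is a constant, requires $\Omega\big((d^2/\epsilon)\sqrt{d/\alpha}\big)$ queries. Hence a tester with $O(d^2/\epsilon)$ queries tolerates only an $O(\epsilon/d)$ fraction of corrupted entries. The same holds over every fixed finite field, up to powers of $\log d$.
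- This threshold is attained up to powers of $\log(1/\epsilon)$. Over every field, $O((d^2/\epsilon)\log^4(1/\epsilon))$ non-adaptive queries achieve a gap $\alpha=O(d\log^4(1/\epsilon))$.
- Over $\mathbb R$ and every fixed finite field, every gap $\alpha=d^{o(1)}$ requires $d^{3-o(1)}/\epsilon$ queries, or $d^{2-o(1)}/\epsilon$ queries if each query returns a whole row.

**Keywords:** property testing, tolerant testing, matrix rigidity, robust PCA

## 1. INTRODUCTION

Large data matrices seldom have low rank exactly. Robust PCA [3] models such a matrix as a low rank matrix in which a small fraction of the entries have been overwritten. Before running a recovery procedure, one would like to check from a few entries whether this model fits.

Property testing offers a way to do so. For $A\in\mathbb F^{n\times n}$, let $\mathrm{dist}_d(A)$ be the least fraction of entries that must change for the rank to become at most $d$. The Rank problem is to distinguish $\mathrm{dist}_d(A)=0$ from $\mathrm{dist}_d(A)\ge\epsilon$. Krauthgamer and Sasson [7] solved it with $O(d^2/\epsilon^2)$ queries. Li, Wang and Woodruff [8] reduced this to $O(d^2/\epsilon)$ adaptive queries and proposed the test as a check for robust PCA. Balcan, Li, Woodruff and Zhang [1] later showed that the non-adaptive complexity is $\tilde\Theta(d^2/\epsilon)$.

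A tester for Rank, however, may reject because of a single corrupted entry. The application needs a tolerant tester in the sense of Parnas, Ron and Rubinfeld [10]. In the **TolerantRank** problem with *gap* $\alpha\ge2$, an algorithm must accept if $\mathrm{dist}_d(A)\le\epsilon/\alpha$ and reject if $\mathrm{dist}_d(A)\ge\epsilon$, each with probability at least $2/3$.

A tester whose $q$ queries are individually uniform tolerates an $\Omega(1/q)$ fraction of errors [10], so the tester of [1] achieves gap $\tilde O(d^2)$. Bringmann, Kolev and Woodruff [2] showed that the span of $d$ columns of $A$ gives a $(d+1)$-approximation to $\mathrm{dist}_d(A)$, and that column selection can lose a factor $\Omega(d)$. That barrier applies only to column selection. We know of no published lower bound for adaptive TolerantRank above order $d^2/\epsilon$. This leaves two questions:

1. What is the smallest gap achievable with about $d^2/\epsilon$ queries?
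2. What does it cost to achieve some large constant gap, or a polylogarithmic one?

**Our Contributions:** The lower bounds below hold over $\mathbb R$ and every fixed finite field, for large $d$, $\epsilon\le1/24000$ and $n\ge d^{24}/\epsilon$.

1. The answer to the first question is $\tilde\Theta(d)$. Theorem 1 improves the achievable gap from $\tilde O(d^2)$ to $O(d\log^4(1/\epsilon))$. Theorem 2 shows that gaps $\alpha$ below $d$ by a logarithmic factor or more cost $\tilde\Omega((d^2/\epsilon)\sqrt{d/\alpha})$ queries. Over $\mathbb R$ with fixed $\epsilon$, no logarithms are lost: the best gap achievable with $O(d^2)$ queries is $\Theta(d)$.
2. Every gap $d^{o(1)}$ costs $d^{3-o(1)}/\epsilon$ queries, even if the input is promised to have rank at most $d+1$.
3. For a fixed finite field and fixed $\epsilon$, gap $\alpha$ can be achieved with $O(d^2+d^3(\log\alpha)/\alpha)$ queries. In this setting the exponent 3 is therefore optimal.

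We do not determine the exact exponent for $\alpha=d^\beta$ with $0<\beta<1$, or for small gaps over $\mathbb R$. We count only queries, and our algorithms use exhaustive search.

**Paper Outline:** Section 2 gives the tester with gap $\tilde O(d)$. Section 3 proves the lower bound, which is our main result. Section 4 gives the algorithm for smaller gaps.

## 2. ALGORITHM FOR THE TOLERANTRANK PROBLEM

We use the nested query pattern introduced in [8] for $d=1$ and extended in [1] to all $d$. The new feature is that the algorithm may discard any $d$ of the sampled rows. This requires a soundness proof whose failure probability is exponentially small in $d$.

**Algorithm 1** Tolerant tester

1. Let $h$ be the least positive integer with $6(h+1)2^{-h}<\epsilon$. Let $m=Cdh$, for a large integer constant $C$.
2. Draw rows $x_i$ and columns $y_j$, for $i,j\in[m2^h]$, independently and uniformly. Write $B_{ij}=A(x_i,y_j)$.
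3. For $0\le k\le h$, let $R_k=[m2^k]$ and $C_k=[m2^{h-k}]$. Query $B$ on $\bigcup_k R_k\times C_k$.
4. Accept iff, after discarding some set $S$ of at most $d$ rows of $B$, the remaining queried entries agree with a matrix of rank at most $d$.

A *configuration* is a tuple $(k,S,I,J)$ with $|S|\le d$, $I\subseteq R_k\setminus S$, $J\subseteq C_k$ and $|I|=|J|\le d$. When $B_{IJ}$ is invertible, put
$$P(x,y)=A(x,y_J)\,B_{IJ}^{-1}\,A(x_I,y),$$
with $P=0$ if $I=J=\emptyset$. As in [8], an *augment* is a position where $P\ne A$. The rows $x_I$ and columns $y_J$ contain no augments.

A row $x$ is *clean* if no $(x,y_j)$ with $j\in C_k$ is an augment. A column $y$ is *clean* if no $(x_i,y)$ with $i\in R_k\setminus S$ is an augment. The configuration is *exact* if $B_{IJ}$ is invertible and every $x_i$ with $i\in R_k\setminus S$ is clean.

**LEMMA 1.** *With probability at least $0.9$, every exact configuration satisfies:*

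*(a) at most a $2^{-k}$ fraction of the rows of $A$ are not clean;*

*(b) at most a $2^{k-h}$ fraction of the columns are not clean;*

*(c) at most a $4\cdot2^{-h}$ fraction of the positions are augments whose row and column are both clean.*

PROOF. Fix a configuration and condition on $x_I$ and $y_J$, with $B_{IJ}$ invertible. This fixes the augments. At least $m2^k/2$ rows of $R_k\setminus S$ and $m2^{h-k}/2$ columns of $C_k$ remain independent and uniform.

Whether (a) holds depends only on the sampled columns. If it fails, the configuration is exact with probability at most $e^{-m/2}$. The same bound holds for (b).

Call a row *heavy* if more than a $2^{k-h}$ fraction of its positions are augments. Call a column heavy if more than a $2^{-k}$ fraction are. A heavy row or column is clean with probability at most $e^{-m/2}$. By Markov's inequality, except with probability $2^{h+1}e^{-m/2}$, the clean heavy rows and the clean heavy columns each form at most a $2^{-h}$ fraction.

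Let $G$ be the set of augments in no heavy row or column. If $G$ has density at most $2\cdot2^{-h}$, then (c) follows. Otherwise we show that (a) is very unlikely to hold.

Expose the remaining sampled columns one at a time. Call a row *covered* once it meets an exposed column in a position of $G$. Covered rows are neither clean nor heavy. While they form at most a $2^{-k}$ fraction, they account for at most $2^{-h}$ of the density of $G$. The next column then covers a new fraction $2^{-k}Z$ of the rows, where $0\le Z\le1$ and the conditional mean of $Z$ is at least $2^{k-h}$. The conditional mean of $e^{-Z}\le1-Z/2$ is thus at most $\exp(-2^{k-h-1})$. Multiplying over the steps, the covered fraction stays at most $2^{-k}$ with probability at most $e^{1-m/4}$.

Altogether, the configuration is exact and violates (a), (b) or (c) with probability at most $e^{-m/5}$. There are at most $(h+1)(em2^h/d)^{3d}\le e^{m/10}$ configurations, so a union bound finishes the proof. □

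**THEOREM 1.** *Over any field, for $d\ge1$ and $\epsilon\le1/2$, Algorithm 1 makes $O((d^2/\epsilon)\log^4(1/\epsilon))$ non-adaptive queries and solves TolerantRank with a gap $\alpha=O(d\log^4(1/\epsilon))$.*

PROOF. The number of queries is at most $Q=(h+1)m^22^h=O(d^2h^4/\epsilon)$.

Suppose $\mathrm{dist}_d(A)\le d/(10Q)$. Each query is uniform, so with probability at least $0.9$ at most $d$ queries hit corrupted entries. Discarding their rows makes the algorithm accept. This gives the stated gap.

For soundness, suppose that the algorithm accepts with the set $S$ and that the event of Lemma 1 holds. We show that $\mathrm{dist}_d(A)<\epsilon$.

There are vectors $a_i,b_j\in\mathbb F^d$ with $\langle a_i,b_j\rangle=B_{ij}$ on every block $B^{(k)}=B_{R_k\setminus S,\,C_k}$. A largest invertible submatrix of $B^{(k)}$ gives an exact configuration. Write $P_k$ for its matrix $P$.

A row $x$ is clean at level $k$ exactly when $A(x,y_{C_k})=\lambda^TB^{(k)}$ for some $\lambda$. The same $\lambda$, padded with zeros, then works at all higher levels. Likewise, a column $y$ is clean at level $k$ exactly when $A(x_{R_k\setminus S},y)=B^{(k)}\mu$ for some $\mu$, and this $\mu$ works at all lower levels.

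Let $k(x)$ be the lowest level at which $x$ is clean, and put $a(x)=\sum_i\lambda_ia_i$ for a vector $\lambda$ of that level. Let $l(y)$ be the highest level at which $y$ is clean, and put $b(y)=\sum_j\mu_jb_j$. If there is no such level, set $k(x)=h+1$ or $l(y)=-1$ and use the zero vector.

If $k=k(x)\le l(y)$, then both $x$ and $y$ are clean at level $k$, and
$$\langle a(x),b(y)\rangle=\lambda^TB^{(k)}\mu=\lambda^TB^{(k)}_{\cdot J}B_{IJ}^{-1}B^{(k)}_{I\cdot}\mu=P_k(x,y).$$
By (c), such positions contribute error at most $4(h+1)2^{-h}$. By (a) and (b), the other positions have density
$$\sum_{k=0}^{h+1}\Pr[k(x)=k]\Pr[l(y)<k]\le2^{-h}+\sum_{k=1}^h2^{1-k}2^{k-h}+2^{-h}=2(h+1)2^{-h}.$$
So $\mathrm{dist}_d(A)\le6(h+1)2^{-h}<\epsilon$. □

## 3. LOWER BOUND FOR THE TOLERANTRANK PROBLEM

In this section $\mathbb F$ is $\mathbb R$ or a fixed finite field, and constants depend only on $\mathbb F$. Put $d_*=d$ over $\mathbb R$ and $d_*=d/\log_2d$ otherwise.

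**THEOREM 2.** *There is a constant $C$ with the following property. Let $d\ge C$, $\epsilon\le1/24000$, $\alpha\ge2$ and $n\ge d^{24}/\epsilon$. Let $L\ge1$ be an integer such that*
$$\Lambda=\frac{d_*}{(C\alpha L^2)^L}\ge1.$$
*Then every algorithm for TolerantRank with gap $\alpha$ reads $\Omega\big((d_*^2/\epsilon)\Lambda^{L/(L+1)}\big)$ entries. If each query returns a whole row, it reads $\Omega\big((d_*/\epsilon)\Lambda^{L/(L+1)}\big)$ rows. Both bounds hold for inputs of rank at most $d+1$.*

The hard input is a matrix of rank at most $d$ plus a rank one term, which contributes one scalar to each row. If these scalars are values of a suitable polynomial, changing a few entries absorbs the extra term. If they are independent, the matrix is far from rank $d$. The polynomial has many more than $d$ coefficients, so many rows are needed to tell the two cases apart. A random mask then makes each row expensive to read.

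### 3.1 Two Codes That Absorb a Rank One Matrix

A *code* is a subspace of $\mathbb F^X$ for a finite set $X$. Its *distance* is the least fraction of nonzero coordinates in a nonzero word.

**LEMMA 2.** *Let $L\ge1$, $\ell\ge2$ and $g\ge8L$ be integers, and put*
$$D=g^{L+1}(2\ell)^L,\qquad s=\lfloor D(g/2)^L/100\rfloor.$$
*Let $\kappa=1$ over $\mathbb R$ and $\kappa=\lceil4\log_{|\mathbb F|}D\rceil$ otherwise. There are codes $U,H\subseteq\mathbb F^X$ and $V\subseteq\mathbb F^Y$, with $|X|=O(D^9)$, and a word $v_*\in\mathbb F^Y\setminus V$ such that:*

*(a) $\dim U+\dim V\le3\kappa D$, and both $U$ and $V+\mathbb Fv_*$ have distance at least $1/8$.*

*(b) For each $\phi\in H$ there are words $u'_y\in U$ and $v'_x\in V$ such that*
$$\phi(x)v_*(y)=u'_y(x)+v'_x(y)$$
*for all but an $L/\ell$ fraction of the pairs $(x,y)$.*

*(c) For $s$ independent uniform points of $X$, the evaluation map $H\to\mathbb F^s$ is onto with probability at least $0.99$.*

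Property (b) is related to the non-robust tensor products of P. Valiant [12] and of Goldreich and Meir [5]. For $L=1$ it rests on the fact that the identity matrix is the sum of a matrix with columns in a given code and a matrix with rows in its dual (cf. [6]). Here we need one pair of codes to work for a space $H$ far larger than either code. Larger values of $L$ treat one variable at a time, in the spirit of the sum-check protocol [9].

PROOF. Put $b=g\ell$ and $k=g^{L+1}$, so that $s=\lfloor kb^L/100\rfloor\le Dk/100\le D^2/100$.

Over $\mathbb R$, let $\mathbb K=\mathbb R$, let $\pi$ be the identity, and let $\mathcal B=\{1\}$. Otherwise let $\mathbb K$ be the extension of $\mathbb F$ of degree $\kappa$, let $\pi:\mathbb K\to\mathbb F$ be a nonzero $\mathbb F$-linear map, and let $\mathcal B=\mathbb K\setminus\{0\}$. In both cases, every $\mathbb F$-linear functional on $\mathbb K$ has the form $z\mapsto\pi(cz)$.

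*The codes $U$ and $H$.* Choose $\mathcal A,T\subseteq\mathbb K$ with $|\mathcal A|=D^4$ and $|T|=b$, and let $X=\mathcal A\times T^L\times\mathcal B$. A polynomial $f(a,t_1,\dots,t_L)$ over $\mathbb K$ gives the word
$$\bar f(a,t,\beta)=\pi(\beta f(a,t)).$$
Let $\mathcal P_j$ consist of the polynomials of degree less than $k$ in $a$ and less than $j$ in each of $t_1,\dots,t_L$. Let $\mathcal Q$ consist of the polynomials in $a$ alone of degree less than $D$. Define
$$U=\{\bar f:f\in\mathcal P_{2\ell}+\mathcal Q\},\qquad H=\{\bar f:f\in\mathcal P_b+\mathcal Q\}.$$

Then $\dim U\le2\kappa D$. A nonzero $f\in\mathcal P_{2\ell}+\mathcal Q$ vanishes on at most a $D^{-3}+2\ell L/b\le1/2$ fraction of $\mathcal A\times T^L$. Wherever $f\ne0$, at least half of the $\beta\in\mathcal B$ give $\pi(\beta f)\ne0$. So $U$ has distance at least $1/4$.

*Proof of (c).* The $s$ points have distinct $a$-coordinates except with probability $s^2/D^4\le10^{-4}$. Call a point *crowded* if at least $k$ other points share its $t$. A given point is crowded with probability at most $\binom skb^{-Lk}\le(e/100)^k$. Since $s\le Dk$, more than $D$ points are crowded with probability at most $k(e/100)^k<10^{-3}$.

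Exclude both events, and consider a $\mathbb K$-linear relation among the $s$ evaluations on $\mathcal P_b+\mathcal Q$. The space $\mathcal P_b$ contains the product of any polynomial in $a$ of degree less than $k$ with the indicator of any point of $T^L$. So the relation has zero coefficients at uncrowded points. Interpolation in $\mathcal Q$ shows that the remaining coefficients, of which there are at most $D$, are zero too. Evaluation therefore maps onto $\mathbb K^s$, and (c) follows.

*Arrays.* An *array* $w$ has a coordinate $w_j^\nu(\tau;i_{j+1},\dots,i_L)\in\mathbb K$ for every layer $j\in[L]$, every $\nu\in\{0,\dots,g-1\}^L$, every $\tau\in T$ and all $0\le i_{j+1},\dots,i_L<\ell$. There are at most $2g^Lb\ell^{L-1}\le D$ coordinates. The *support* of $w$ is the set of $\tau$ that index some nonzero coordinate. For $i\ge0$, define the moments
$$\mu_j^\nu(i,i_{j+1},\dots,i_L)=\sum_{\tau\in T}\tau^i\,w_j^\nu(\tau;i_{j+1},\dots,i_L).$$

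Let $\mathcal C$ be the space of arrays that satisfy
$$\mu_{j+1}^\nu(i_{j+1},\dots,i_L)=\mu_j^\nu(\ell\nu_j,i_{j+1},\dots,i_L)\tag{1}$$
for all $j<L$, all $\nu$ and all $i_{j+1},\dots,i_L<\ell$. Define
$$\mathrm{in}(w)=\big(\mu_1^\nu(i_1,\dots,i_L)\big)_{\nu;\ i_1,\dots,i_L<\ell},\qquad\mathrm{out}(w)=\pi\Big(\sum_\nu\mu_L^\nu(\ell\nu_L)\Big),$$
and let $\mathcal C_0=\{w\in\mathcal C:\mathrm{in}(w)=0\}$.

Every nonzero $w\in\mathcal C_0$ has support of size greater than $\ell$. Indeed, in its first nonzero layer all moments with $i<\ell$ vanish, either because $\mathrm{in}(w)=0$ or by (1). Since any $\ell$ of the vectors $(1,\tau,\dots,\tau^{\ell-1})$ are independent, more than $\ell$ values of $\tau$ must occur.

*The code $V$.* Fix a basis of $\mathbb K$ over $\mathbb F$, so that each coordinate of an array splits into $\kappa$ coordinates over $\mathbb F$. A point $y\in Y$ consists of a bit $\iota$, elements $\tau_1,\dots,\tau_g\in T$, and a subset $\omega$ of these $\mathbb F$-coordinates. Define an $\mathbb F$-linear map $\Gamma$ from arrays to $\mathbb F^Y$ as follows.

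- If $\iota=1$, then $\Gamma w(y)=\mathrm{out}(w)$.
- If $\iota=0$, then $\Gamma w(y)$ is the sum of those coordinates in $\omega$ whose index $\tau$ lies in $\{\tau_1,\dots,\tau_g\}$.

Put $V=\Gamma(\mathcal C_0)$ and $v_*(y)=\iota$. Then $\dim V\le\kappa D$.

Let $w\in\mathcal C_0$ be nonzero and let $y$ be uniform. Some $\tau_i$ lies in the support of $w$ with probability at least $1-(1-1/g)^g>1/2$. Given this, the random subset sum is nonzero with probability at least $1/2$. So with probability at least $1/8$ we have both $\iota=0$ and $\Gamma w(y)\ne0$. As $v_*$ vanishes exactly where $\iota=0$, this proves $v_*\notin V$ and completes (a).

*Proof of (b).* Write $\phi=\bar f+\bar f_0$ with $f\in\mathcal P_b$ and $f_0\in\mathcal Q$. Expand
$$f=\sum_\nu h_\nu\,t_1^{\ell\nu_1}\cdots t_L^{\ell\nu_L},\qquad h_\nu\in\mathcal P_\ell.$$
For $x=(a,t,\beta)$, let $w^x$ be the array with coordinates
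$$w_j^\nu(\tau;i_{j+1},\dots,i_L)=\mathbf 1[\tau=t_j]\cdot\beta h_\nu(a,t)\prod_{p<j}t_p^{\ell\nu_p}\prod_{p>j}t_p^{i_p}.$$
Taking the $i$-th moment replaces the indicator by $t_j^i$. Hence $w^x$ satisfies (1), and $\mathrm{out}(w^x)=\bar f(x)$. Its support lies in $\{t_1,\dots,t_L\}$. So $\Gamma w^x(y)=\bar f(x)v_*(y)$ for all but a $gL/b=L/\ell$ fraction of the $y$.

Choose an $\mathbb F$-linear map $\rho$, from the codomain of $\mathrm{in}$ to $\mathcal C$, such that $\mathrm{in}\circ\rho$ is the identity on $\mathrm{in}(\mathcal C)$. Set
$$v'_x=\Gamma\big(w^x-\rho(\mathrm{in}(w^x))\big),\qquad u'_y(x)=\Gamma\big(\rho(\mathrm{in}(w^x))\big)(y)+\bar f_0(x)v_*(y).$$
Then $v'_x\in V$. For fixed $y$, the first term of $u'_y(x)$ is a fixed $\mathbb F$-linear functional of $\mathrm{in}(w^x)$. The coordinates of $\mathrm{in}(w^x)$ are $\beta$ times the polynomials $h_\nu t_1^{i_1}\cdots t_L^{i_L}\in\mathcal P_{2\ell}$, so $u'_y\in U$. Finally, $u'_y(x)+v'_x(y)=\Gamma w^x(y)+\bar f_0(x)v_*(y)$, which gives (b). □

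### 3.2 A Matrix That Is Far from Rank d

Put $N=d^{12}$, $M=N^2$ and $c_0=1/2000$.

**LEMMA 3.** *Let $d$ be large. Let $U\subseteq\mathbb F^X$ and $W\subseteq\mathbb F^{Y'}$ have distance at least $1/8$, with $\dim U+\dim W=d+1$ and $|X|\le d^{10}$.*

*Draw independent pairs $(x_i,v_i)\in X\times W$ for $i\in[M]$ and $(y_j,u_j)\in Y'\times U$ for $j\in[N]$. The points $x_i,y_j$ are uniform. Given the points, the words $v_i,u_j$ are uniform if $\mathbb F$ is finite, and have densities if $\mathbb F=\mathbb R$.*

*Then with probability at least $0.99$, the matrix $R_{ij}=u_j(x_i)+v_i(y_j)$ has $\mathrm{dist}_d(R)\ge c_0$.*

PROOF OVER $\mathbb R$. We count parameters, an idea that goes back to L. Valiant's bound on the rigidity of generic matrices [11]. Fix bases of $U$ and $W$, and let $F_0$ be the field generated by their entries. With probability at least $0.99$, the following all hold.

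- Each $x\in X$ occurs at least $M/(2|X|)$ times, by a Chernoff bound.
- Each nonzero word of $W$ is nonzero at more than $N/10$ of the $y_j$. This follows from uniform convergence [13]: the zero sets have VC dimension at most $d+1$, so all their sample frequencies are accurate to $O(\sqrt{d\log N/N})$.
- The coordinates of all the $u_j$ and $v_i$ in the fixed bases are algebraically independent over $F_0$. This holds almost surely.

Call a vector *generic* over a field if its coordinates are algebraically independent over that field. An affine equation over the field that holds at a generic vector holds identically. If some vectors are jointly generic and we adjoin $p$ numbers to the field, their total transcendence degree falls by at most $p$. So all but $p$ of them remain individually generic.

Suppose that a matrix of rank at most $d$, with row space $\mathcal R$, differs from $R$ in fewer than $c_0MN$ entries. Let $Z_i$ be the set of errors in row $i$. Adjoin to $F_0$ the coordinates of the $u_j$, and then the at most $dN$ entries of a basis of $\mathcal R$. All but $dN$ of the $v_i$ remain generic. For such a row $i$, consider the condition
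$$\big(u_j(x_i)+v(y_j)\big)_{j\in[N]}\ \text{ agrees with a vector of $\mathcal R$ outside }Z_i.\tag{2}$$
This is a system of affine equations in $v$ over the enlarged field. It holds at $v_i$, so it holds for every $v\in W$.

Each $x$ labels at least $M/(4|X|)$ generic rows. Let $Z_x$ be the smallest of their error sets. The average of $|Z_x|$ over $x$ is at most $4c_0N$. Taking $v=0$ in (2) gives $p_x\in\mathcal R$ with $p_x(j)=u_j(x)$ for $j\notin Z_x$. Let $Z$ be the smallest of the sets $Z_x$. Subtracting two instances of (2) shows that, for every $v\in W$, the vector $(v(y_j))_{j\notin Z}$ is the restriction of a vector of $\mathcal R$.

Form a matrix on the columns $j\notin Z$. Its upper block is the basis of $W$ evaluated at the $y_j$, and its lower block has the rows $p_x$. This matrix has rank at most $d$. Its upper block has rank $\dim W$, since $|Z|<N/10$.

A basis of its column space has at most $d(d+1+|X|)\le N/4$ entries. Adjoin just these entries to $F_0$. All but $N/4$ of the $u_j$ remain generic. Also, the set $X_j=\{x:j\in Z_x\}$ has size less than $|X|/8$ for all but $32c_0N$ columns. Choose $j\notin Z$ with both properties, and delete the rows $p_x$ with $x\in X_j$.

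The lower part of column $j$ is now $u_j|_{X\setminus X_j}$, and its upper part has entries in $F_0$. By genericity, this column stays in the column space when $u_j$ is replaced by any $u\in U$. So the column space contains $\{0\}\oplus U|_{X\setminus X_j}$, which has dimension $\dim U$. It also projects onto all $\dim W$ upper coordinates. Its dimension is therefore at least $d+1$, a contradiction. □

PROOF OVER A FINITE FIELD. Let $q=|\mathbb F|$ and $\eta=10^{-4}$. Let $R^*$ be the full matrix with rows $(x,v)$, columns $(y,u)$ and entries $u(x)+v(y)$.

*The full matrix.* We first show $\mathrm{dist}_d(R^*)\ge10\eta$. Suppose that vectors $a(x,v),b(y,u)\in\mathbb F^d$ have inner products that agree with $R^*$ outside a fraction $\gamma<10\eta$ of the entries. For a uniform row $(x_0,v_0)$ and column $(y_0,u_0)$, put
$$a'(v)=a(x_0,v_0+v)-a(x_0,v_0),\qquad b'(u)=b(y_0,u_0+u)-b(y_0,u_0).$$
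For uniform arguments, the identities
$$\langle a'(v),b(y,u)\rangle=v(y),\qquad\langle a(x,v),b'(u)\rangle=u(x),\qquad\langle a'(v),b'(u)\rangle=0$$
fail with probabilities at most $2\gamma$, $2\gamma$ and $4\gamma$.

Call $v$ *good* if the first identity fails on less than $1/16$ of the columns. Define good $u$ in the same way from the second identity. The distances of $W$ and $U$ make $a'$ and $b'$ injective on good words. By Markov's inequality, for some choice of the base row and column, at least a $1-68\gamma>0.9$ fraction of the pairs $(v,u)$ are both good and satisfy the third identity.

We thus obtain $S_1,S_2\subseteq\mathbb F^d$ with $|S_1||S_2|\le q^{d+1}$ and at least $0.9q^{d+1}$ orthogonal pairs. Lindsey's lemma, which follows from Cauchy–Schwarz and Parseval, states that
$$\Big|\sum_{a\in S_1,\,b\in S_2}\chi(\langle a,b\rangle)\Big|\le\sqrt{q^d|S_1||S_2|}$$
for every nontrivial additive character $\chi$. Averaging over all characters bounds the number of orthogonal pairs by
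$$q^{d+1}\big(q^{-1}+(1-q^{-1})q^{-1/2}\big)<0.9q^{d+1},$$
a contradiction.

*Sampling.* We use the seed method of Goldreich, Goldwasser and Ron [4]. Let $R'$ consist of the $N$ sampled columns of $R^*$, and consider any approximation $\langle a(\cdot),b_j\rangle$ to $R'$ with vectors in $\mathbb F^d$.

Take a random list $J$ of $m=O(d)$ of these columns. By Hoeffding's inequality, in each row the largest deviation, over $a\in\mathbb F^d$, between the error on $J$ and the error on $[N]$ has expectation at most $\eta$. So for some $J$, replacing every row vector by its first best fit on $J$, in a fixed order, raises the total error by at most $2\eta$.

The new row vectors are determined by $J$, the vectors $b_J$ and the columns at $J$. Fix $(J,b_J)$ and condition on those columns. This fixes a column space of dimension at most $d$, whose expected relative distance from a fresh column is at least $10\eta$. Its average distance from the $N$ columns is at least $9\eta$, except with probability $e^{-\Omega(N)}$. There are only $(Nq^d)^m=e^{O(d^2)}$ choices of $(J,b_J)$. Hence $\mathrm{dist}_d(R')\ge7\eta$ with probability $1-o(1)$.

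Finally, $R$ consists of $N^2$ uniform rows of $R'$. Hoeffding's inequality and a union bound over at most $q^{dN}$ row spaces give $\mathrm{dist}_d(R)\ge6\eta\ge c_0$ with probability $1-o(1)$. □

### 3.3 The Hard Distributions

Put
$$\theta=12\epsilon/c_0\le1,\qquad\ell=\lceil4800\alpha L/c_0\rceil,$$
and let $g$ be the largest integer with $D=g^{L+1}(2\ell)^L\le d_*/30$. If $C$ is large, the hypothesis $\Lambda\ge1$ gives $g\ge8L$. Maximality of $g$ then gives $D\ge d_*/40$, and so
$$(g/2)^{L+1}=\frac{D}{2(4\ell)^L}\ge\Lambda.$$
Apply Lemma 2 with these parameters. We obtain $|X|\le d^{10}$ and
$$s=\Omega\big(d_*\Lambda^{L/(L+1)}\big),\qquad r:=d-\dim U-\dim V\ge d/2.\tag{3}$$

Let $\mathcal Z=\mathbb F^r$ if $\mathbb F$ is finite, and $\mathcal Z=\{(\zeta,\zeta^2,\dots,\zeta^r):\zeta\in[N^3]\}$ over $\mathbb R$. A *random* element of a vector space is uniform if $\mathbb F$ is finite, and standard Gaussian in a fixed basis over $\mathbb R$. The scalars $\sigma_1,\sigma_2$ below equal 1 if $\mathbb F$ is finite. Over $\mathbb R$ we first choose $\sigma_1$ large and then $\sigma_2$ large.

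**Algorithm 2** Hard distribution $\mathcal D_c$, for $c\in\{0,1\}$. All draws are independent.

1. Draw a random $\phi\in H$.
2. For each column $j\in[N]$, draw uniform $y_j\in Y$ and $z_j\in\mathcal Z$, and a random $u_j\in U$.
3. For each row $i\le M'=\lceil2M/\theta\rceil$, draw a uniform $x_i\in X$ and random $v_i\in V$, $\xi_i\in\mathbb F$ and $m_i\in\mathbb F^r$. Let $\chi_i=1$ with probability $\theta$, in which case the row is *active*, and let $\chi_i=0$ otherwise.
4. Put $\psi_i=\sigma_1\phi(x_i)+c\,\xi_i$ and
$$A^0_{ij}=\chi_i\big(u_j(x_i)+v_i(y_j)+\psi_iv_*(y_j)\big)+\sigma_2\langle m_i,z_j\rangle.$$
5. Form $A\in\mathbb F^{n\times n}$ by repeating the rows and columns of $A^0$ as evenly as possible, in a fixed pattern.

In both cases the rank is at most $\dim U+\dim V+1+r=d+1$.

**LEMMA 4.** *Under $\mathcal D_0$, $\mathrm{dist}_d(A)\le\epsilon/\alpha$ with probability at least $0.99$. Under $\mathcal D_1$, $\mathrm{dist}_d(A)\ge\epsilon$ with probability at least $0.98$.*

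PROOF. In Step 5, each row or column is repeated between half and twice the average number of times. So $\mathrm{dist}_d(A)$ and $\mathrm{dist}_d(A^0)$ differ by a factor of at most 4. For one direction, repeat an approximation to $A^0$. For the other, restrict an approximation to $A$ to one random copy of each row and column.

Let $c=0$. Apply Lemma 2(b) to $\sigma_1\phi$, and replace $\psi_iv_*(y_j)$ by $u'_{y_j}(x_i)+v'_{x_i}(y_j)$. The new entries are
$$\chi_i\cdot(u_j+u'_{y_j})(x_i)+\chi_i\cdot(v_i+v'_{x_i})(y_j)+\sigma_2\langle m_i,z_j\rangle,$$
so the new rank is at most $\dim U+\dim V+r=d$. The expected fraction of changed entries is at most $\theta L/\ell$. By Markov's inequality, $\mathrm{dist}_d(A)\le400\theta L/\ell\le\epsilon/\alpha$ with probability at least $0.99$.

Let $c=1$. Let $W$ be the code on $Y\times\mathcal Z$ with words
$$(y,z)\mapsto v(y)+\psi v_*(y)+\langle m,z\rangle,\qquad v\in V,\ \psi\in\mathbb F,\ m\in\mathbb F^r.$$
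If $m\ne0$, then for each $y$ the word is nonzero for at least half of the $z$. Together with Lemma 2(a), this shows that $W$ has distance at least $1/8$ and dimension $d+1-\dim U$.

With probability at least $0.99$ there are at least $M$ active rows. Given $\phi$, the first $M$ of them satisfy the hypotheses of Lemma 3. So with probability at least $0.98$ we have $\mathrm{dist}_d(A^0)\ge c_0M/M'\ge c_0\theta/3=4\epsilon$. □

It remains to show that the distributions are hard to distinguish. We may assume that the algorithm queries $A^0$ and is given all the column data $(y_j,z_j,u_j)$. The *record* of row $i$ consists of $\chi_i$ and, if the row is active, $(x_i,v_i,\psi_i)$. The *advantage* of an algorithm is the absolute difference of its acceptance probabilities under $\mathcal D_0$ and $\mathcal D_1$.

**LEMMA 5.** *An algorithm that sees only the column data and at most $s/(100\theta)$ records of its choice has advantage at most $0.03$.*

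PROOF. Given $\phi$, the records are i.i.d. and independent of the column data. We may therefore assume that the algorithm opens the first $\lfloor s/(100\theta)\rfloor$ records.

By Markov's inequality and Lemma 2(c), with probability at least $0.98$ at most $s$ of these are active and evaluation of $H$ at their points is onto. Condition on such a choice of active rows and points. Over a finite field the values $\phi(x_i)$ are jointly uniform, so adding the $\xi_i$ leaves their law unchanged. Over $\mathbb R$ they form a nondegenerate Gaussian vector. Adding the $\xi_i$ then changes the law of $(\sigma_1\phi(x_i))_i$ by at most $0.01$ in total variation once $\sigma_1$ is large. One value of $\sigma_1$ works for all of the finitely many choices of points. □

**LEMMA 6.** *There is $r_0=\Omega(d_*)$ such that any algorithm reading $Q$ entries can be simulated from the column data and at most $Q/r_0$ records. The simulator does not depend on $c$, and its error in total variation is at most $0.02$ under each $\mathcal D_c$.*

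PROOF. Let $r_0=r$ over $\mathbb R$ and $r_0=\lfloor r/(4\log_2N)\rfloor$ otherwise. With probability at least $0.99$, any $r_0$ of the $z_j$ are linearly independent. Over $\mathbb R$ this holds whenever they are distinct. Over a finite field it fails with probability at most $N^{r_0}2^{r_0-r}\le2^{-r/2}$. Assume that it holds, and that no query is repeated.

Condition on the column data, the records and the answers so far. The vectors $m_i$ remain independent, and each is conditioned only on the linear equations given by the answers in its own row.

The simulator answers the first $r_0$ queries in a row from the conditional law that would apply if the row were inactive. At the next query to that row it opens the record, and from then on it uses the true conditional law. That law is well defined, because all values of the first $r_0$ answers are feasible. At most $Q/r_0$ records are opened.

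Only the first $r_0$ queries in each row can cause error. At such a query, $z_j$ lies outside the span of the vectors already used in that row. Over a finite field, both the true and the simulated answer are therefore uniform.

Over $\mathbb R$ both answers are Gaussian, with a common standard deviation of at least $c'\sigma_2$. Their means differ by at most $C'E$, where $E$ is the largest absolute value of the unmasked entries $A^0_{ij}-\sigma_2\langle m_i,z_j\rangle$. Here $c',C'>0$ depend only on the finite set $\mathcal Z$. The total error is thus at most
$$\mathbb E\min\{1,\ M'NC'E/(c'\sigma_2)\}.$$
The law of $E$ does not depend on $\sigma_2$, so this is below $0.01$ for large $\sigma_2$, whatever the algorithm. □

PROOF OF THEOREM 2. By Lemma 4, a correct algorithm has advantage at least $\frac23\cdot0.99-\frac13-0.02>0.3$. If it reads at most $r_0s/(100\theta)$ entries, Lemmas 5 and 6 bound its advantage by $0.07$. With (3), this gives the bound for entries.

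A whole row can be generated from its record, the column data and a fresh vector $m_i$. So Lemma 5 alone gives the bound for rows. □

**COROLLARY 1.** *Let $d,\epsilon,n$ be as in Theorem 2.*

*(a) Suppose that an algorithm solves TolerantRank with gap $\alpha$ using $Kd^2/\epsilon$ queries, where $K\ge1$. Then $\alpha=\Omega(d/K^2)$ over $\mathbb R$, and $\alpha=\Omega(d/(K^2\log^5d))$ over a fixed finite field.*

*(b) If $\alpha=d^{o(1)}$, then $d^{3-o(1)}/\epsilon$ entries, or $d^{2-o(1)}/\epsilon$ whole rows, must be read.*

PROOF. For (a), take $L=1$. Either $\alpha>d_*/C$, or Theorem 2 applies and gives $Kd^2=\Omega(d_*^2\sqrt{d_*/\alpha})$. For (b), every fixed $L$ gives $\Lambda=d^{1-o(1)}$, so we may let $L$ grow slowly with $d$. □

## 4. ALGORITHM FOR SMALLER GAPS OVER FINITE FIELDS

We again use the seed method of [4]. A large gap helps because we need only guess the corruptions in the seed submatrix.

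**THEOREM 3.** *For a fixed finite field, fixed $\epsilon$ and every $\alpha\ge2$, TolerantRank can be solved with $O(d^2+d^3(\log\alpha)/\alpha)$ non-adaptive queries.*

PROOF. Let $\delta=\epsilon/\alpha$, and let $m$ be a large constant multiple of $d$. Sample two lists $I,I'$ of $m$ rows, a list $J$ of $m$ columns, and $t$ test positions, all independently and uniformly.

A *guess* is a matrix $G$ of rank at most $d$ that differs from $A_{IJ}$ in at most $20\delta m^2$ entries. There are $\exp(O(1+d^2(\log\alpha)/\alpha))$ guesses. For each one, fix a $d\times m$ matrix $G'$ with the same row space as $G$. Define vectors in $\mathbb F^d$ as follows, breaking ties in a fixed order.

- The vector $a_G(x)$ minimizes the number of disagreements between $a^TG'$ and $A_{xJ}$.
- The vector $b_G(y)$ minimizes the number of $x\in I'$ with $\langle a_G(x),b\rangle\ne A_{xy}$.

Accept iff some matrix $\langle a_G(x),b_G(y)\rangle$ errs on at most a $3\epsilon/4$ fraction of the test positions.

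This takes $2m^2+t(2m+1)$ queries. By Hoeffding's inequality, $t=O(1+d^2(\log\alpha)/\alpha)$ makes all the error estimates accurate to $\epsilon/8$ with probability $0.99$. Each candidate has rank at most $d$, so $\epsilon$-far inputs are then rejected.

Now suppose that $A$ is within distance $\delta$ of a matrix $B$ of rank at most $d$. With probability at least $0.95$, $G=B_{IJ}$ is a guess. Extend the rows of $G'$ to vectors in the row space of $B$, obtaining a $d\times n$ matrix $\hat G$.

By exchangeability, the expected fraction of rows of $B$ outside the span of the rows $B_I$ is at most $d/(m+1)$. For every other row $x$, the vector $a_G(x)^T\hat G$ fits $A_x$ on $J$ at least as well as $B_x$ does. Over the at most $|\mathbb F|^d$ vectors in the row space of $B$, the largest deviation between the error on $J$ and the true error has expectation $O(\sqrt{d/m})$. The same argument, with the independent list $I'$, compares $b_G(y)$ with column $y$ of $\hat G$.

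This candidate therefore has error at most $\delta+\Xi$, where $\Xi\ge0$ and $\mathbb E\,\Xi=O(\sqrt{d/m})$. With probability at least $0.95$ we have $\Xi\le\epsilon/8$. Its estimated error is then at most $3\epsilon/4$, and the algorithm accepts. □

## 5. REFERENCES

[1] M.-F. Balcan, Y. Li, D. P. Woodruff, and H. Zhang. Testing matrix rank, optimally. In *SODA*, 2019. arXiv:1810.08171.

[2] K. Bringmann, P. Kolev, and D. P. Woodruff. Approximation algorithms for $\ell_0$-low rank approximation. In *NIPS*, 2017. arXiv:1710.11253.

[3] E. J. Candès, X. Li, Y. Ma, and J. Wright. Robust principal component analysis? *J. ACM*, 58(3), 2011.

[4] O. Goldreich, S. Goldwasser, and D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 45(4), 1998.

[5] O. Goldreich and O. Meir. The tensor product of two good codes is not necessarily robustly testable. *Inf. Process. Lett.*, 112, 2012.

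[6] G. Kalachev and P. Panteleev. Two-sided robustly testable codes. arXiv:2206.09973, 2022.

[7] R. Krauthgamer and O. Sasson. Property testing of data dimensionality. In *SODA*, 2003.

[8] Y. Li, Z. Wang, and D. P. Woodruff. Improved testing of low rank matrices. In *KDD*, 2014.

[9] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM*, 39(4), 1992.

[10] M. Parnas, D. Ron, and R. Rubinfeld. Tolerant property testing and distance approximation. *J. Comput. Syst. Sci.*, 72(6), 2006.

[11] L. G. Valiant. Graph-theoretic arguments in low-level complexity. In *MFCS*, 1977.

[12] P. Valiant. The tensor product of two codes is not necessarily robustly testable. In *APPROX-RANDOM*, 2005.

[13] V. N. Vapnik and A. Ya. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory Probab. Appl.*, 16(2), 1971.
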